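# The cost of pre-excitation in local inference for the doubly stochastic self-exciting process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinet and Potiron estimate the integrated parameter of an exponential Hawkes process by averaging bias-corrected maximum likelihood estimators over disjoint blocks, each holding about $h_n$ of the $n$ events. Working in a compact subcritical parameter box, we show that their central limit theorem fails at every constant interior parameter and for every block size they allow. The excitation inherited from earlier blocks leaves a bias of exact order $1/h_n$. We then prove an explicit lower bound on the variance that must be paid to remove this bias when the inherited excitation has an unknown decay rate. In that setting, bounded block statistics with bias $O(n^{-1/2})$ and inverse Fisher variance exist if and only if $h_n/\log n\to\infty$. The matching estimator restores the central limit theorem for $\log n\ll h_n\ll\sqrt n$, provided that the parameter moves by $o(n^{-1/2})$ within each block. If $h_n\le c\log n$, no average of bounded block statistics is $\sqrt n$-consistent at all constant parameters. If the parameter may also jump between such blocks, no estimator at all is uniformly $\sqrt n$-consistent.

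## 1 Introduction

Hawkes processes are a standard model for the times of market events, and their fitted parameters move during the day. Clinet and Potiron [3] therefore let the baseline $\nu$, the excitation $a$ and the decay rate $b$ vary with time, and estimate the time average $\Theta$ of $(\nu,a,b)$. They cut a sample of order $n$ events into blocks of order $h_n$ events. On each block they compute the maximum likelihood estimator (MLE) and subtract its first-order bias, and they average the results. Their global central limit theorem (GCLT), [3, Theorem 5.4], concerns block sizes between $n^{1/3}$ and $n^{1/2}$. They argue that higher-order corrections would permit smaller blocks and any Hölder exponent above $1/2$.

The parametric theory behind this method is in [4]. A general theory of block averages is given in [15], where the negligibility of the past is an assumption. Later likelihood theory for non-stationary Hawkes processes, such as [9] and [5], fits one parametric model to the whole sample. For time series, [12] estimates integrated parameters by linearizing around a pilot estimator. Edge effects in Hawkes processes are well known, see e.g. [13]. As far as we know, no lower bound is available on what they cost a local method, or on how short its blocks can be.

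Our first contribution is a counterexample. The local likelihood ignores the *pre-excitation*, which is the intensity left over from earlier blocks. This adds a bias of the same order as the one corrected in [3]. The normalized error in the GCLT then diverges, even for a constant parameter (Theorem 5.1).

Our second contribution concerns arbitrary bounded block statistics. Suppose that such a statistic has exponentially small bias whatever the decay rate of the pre-excitation. Then it must, in a weak sense, put no weight on an initial part of the block, whose length is given by an elliptic integral. This yields a variance lower bound (Theorem 5.2). We construct a statistic whose loss is of the same order (Theorem 5.3), and it gives a valid GCLT for every Hölder exponent above $1/2$ (Theorem 5.5). Finally, we show that the parametric rate is lost for blocks shorter than $c\log n$ (Theorem 5.6).

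Several ideas are borrowed. Bias corrections of unbounded order appear for panel data in [6, 1], and unbiased estimation through Taylor series appears in [2]. Our construction is a bounded martingale version of the latter idea, started from Le Cam's one-step estimator. The last lower bound uses two priors obtained by duality, as in [11, 14].

Section 2 gives the setup, Section 3 a toy example and Section 4 the model seen by one block. Section 5 states the results and Section 6 concludes. The proofs are in the Appendix. Results of [3] are numbered as in its arXiv version.

## 2 The setup

We take the horizon $T=1$ and multiply time by $n$. The process $N$ of [3] then lives on $(0,n]$ and has intensity
$$
\nu_t^*+\int_{(0,t)}a_s^*e^{-b_s^*(t-s)}\,dN_s .
$$
The target is $\Theta=n^{-1}\int_0^n\theta_t^*\,dt$, where $\theta^*=(\nu^*,a^*,b^*)$. The path $\theta^*$ is deterministic and may depend on $n$. The doubly stochastic case follows by conditioning on the path [3, Theorem 5.1]. We always assume the following.

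**[K]** The path is measurable with values in $K=[\underline\nu,\overline\nu]\times[\underline a,\overline a]\times[\underline b,\overline b]\subset(0,\infty)^3$. This box has non-empty interior, and $\overline a<\underline b$.

The blocks are $((i-1)h,ih]$ for $1\le i\le B$, where $h=h_n\ge1$ and $B=n/h$ is an integer. A *block statistic* is a measurable function of the events of one block. A *local average* is an estimator $B^{-1}\sum_i g_{i,n}$, where $g_{i,n}$ is a statistic of block $i$. We write $|\cdot|$ for the maximum norm.

## 3 Outline of the problem: a Poisson block

This section is only an illustration. Suppose that a block $(0,h]$ carries a Poisson process of intensity $\nu+xe^{-b't}$, and estimate $\nu$ by $\int_0^h w\,dN$ with $\int_0^h w=1$. The bias is
$$
x\int_0^h w(t)e^{-b't}\,dt,
$$
and the variance at $x=0$ is $\nu\int w^2$. The flat weight $w=1/h$ has the smallest variance, but its bias has order $1/h$. Averaging over blocks does not reduce this bias.

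If $b'$ were known, one linear constraint on $w$ would remove the bias at negligible cost. When $b'$ is unknown, the Laplace transform of $w$ must be small on a whole interval. Setting $w=0$ on $(0,\ell]$ achieves this, and multiplies the variance by $h/(h-\ell)$. Theorem 5.2 shows that a loss of this order is unavoidable in the Hawkes model, also for non-linear statistics.

## 4 The local model

For a point process on $(0,\infty)$ and $z=(z_1,z_2,z_3)$, put
$$
\lambda_t(z)=z_1+\int_{(0,t)}z_2e^{-z_3(t-s)}dN_s,\qquad
\mathcal L_h(z)=\int_0^h\log\lambda_t(z)\,dN_t-\int_0^h\lambda_t(z)\,dt .
$$
Let $\mathbb P_{\theta,r}$ be the law of the process with intensity $\lambda_t(\theta)+r(t)$. Given the past, this is the law of a block with constant parameter $\theta=(\nu,a,b)$ and pre-excitation $r$. With $\beta=\underline b/2$, we use the classes
$$
\mathcal R(x)=\{r:\ 0\le r(t)\le xe^{-\beta t}\},\qquad
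\mathcal E=\{xe^{-b't}:\ 0\le x\le1,\ \underline b\le b'\le\overline b\}\subset\mathcal R(1).
$$
In $\mathcal E$, the rate $b'$ belongs to the preceding block and need not equal $b$.

Write $\pi_\theta$ for expectation under the stationary process, with $\lambda$ computed from its infinite past. The Fisher information is
$$
\Gamma=\Gamma(\theta)=\pi_\theta[\partial\lambda(\theta)\,\partial\lambda(\theta)^\top/\lambda(\theta)],
$$
and $\Gamma^{jk}$ denotes an entry of $\Gamma^{-1}$. The local MLE $\widehat\theta_h$ maximizes $\mathcal L_h$ over $K$. The estimator $\widehat\Theta_n^{(BC)}$ of [3] is the local average of $\widehat\theta_h-\mathfrak b(\widehat\theta_h)/h$. Here, summing repeated indices,
$$
\mathfrak b(\theta)_k=\tfrac12\Gamma^{jk}\Gamma^{lm}(H_{jlm}+2J_{l,jm}),\tag{4.1}
$$
$$
H=\lim_{h\to\infty} h^{-1}\mathbb E_{\theta,0}\,\partial^3\mathcal L_h(\theta),\qquad
J_{l,jm}=\lim_{h\to\infty} h^{-1}\mathbb E_{\theta,0}[\partial_l\mathcal L_h(\theta)\,\partial^2_{jm}\mathcal L_h(\theta)].
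$$
In [3, Section 10.1], $H$ is written $K$ and $J$ is written $C+Q$.

## 5 Main results

### 5.1 The pre-excitation bias

Let $R$ have the stationary law of $\lambda(\theta)-\nu$, and define
$$
\mathbf e(\theta,x)=\int_0^\infty xe^{-bt}\,\mathbb E_{\theta,\,xe^{-b\,\cdot}}\!\left[\frac{\partial\lambda_t(\theta)}{\lambda_t(\theta)}\right]dt,
\qquad \mathfrak p(\theta)=\Gamma^{-1}\,\mathbb E\,\mathbf e(\theta,R).
$$

**Theorem 5.1** (counterexample). *Let the path be a constant $\theta$ in the interior of $K$. If $h_n\to\infty$ and $h_n=o(\sqrt n)$, then*
$$
h_n\big(\widehat\Theta_n^{(BC)}-\theta\big)\to^{\mathbb P}\mathfrak p(\theta),
\qquad\text{and}\qquad
(\nu,a,0)\,\Gamma\,\mathfrak p(\theta)=\frac{a\nu}{b(b-a)}>0 .\tag{5.1}
$$
*In particular $\sqrt n\,|\widehat\Theta_n^{(BC)}-\theta|\to\infty$ in probability.*

A constant path with $h_n=n^{1/\delta}$, $2<\delta<3$, satisfies Conditions [C] and [BC] of [3]. Theorems 5.3 and 5.4 of that paper are therefore false as stated. The gap is at the beginning of its Section 10.4. There the score is replaced, up to a vanishing error, by that of a process with empty past. The comparison lemmas invoked exclude the initial part of the block, which contributes a term of order one.

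At the value $(0.8,11,30)$ used in the simulations of [3], the constant in (5.1) is about $0.015$. This may explain why the effect was not seen.

### 5.2 The cost of removing it

Define
$$
\kappa=\frac1{\underline b\,\mathcal I},\qquad
\mathcal I=\int_0^1\frac{dy}{\sqrt{(1-y^2)\big(1-(\underline b/\overline b)^2y^2\big)}} .
$$

**Theorem 5.2** (variance lower bound). *Let $\tau>0$ and let $h\to\infty$ along any sequence. Let $g_h$ be uniformly bounded real statistics of the events in $(0,h]$, such that*
$$
|\mathbb E_{\theta,r}\,g_h-\nu|\le e^{-\tau h}\qquad\text{for all }\theta\in K,\ r\in\mathcal E .
$$
*Then at every interior point $\theta$,*
$$
\liminf h\operatorname{Var}_{\theta,0}(g_h)\ \ge\ \Gamma^{11}+\frac1{\Gamma_{11}}\,\frac{\kappa\tau}{1-\kappa\tau}
$$
*if $\kappa\tau<1$. If $\kappa\tau\ge1$, then $h\operatorname{Var}_{\theta,0}(g_h)\to\infty$.*

For small $\tau$, the next theorem attains a relative loss of the same order $\tau$.

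**Theorem 5.3** (exponentially small bias). *There are positive constants $M,c_0,C,h_0$, depending only on $K$, with the following property. For $h\ge h_0$ and $h^{2/3}\le\ell\le h/5$, there is a statistic $g=g_{h,\ell}$ of the events in $(0,h]$ such that $|g|\le M$ and, for all $\theta\in K$, $x\ge0$ and $r\in\mathcal R(x)$,*
$$
|\mathbb E_{\theta,r}\,g-\theta|\le C(1+x)e^{-c_0\ell},\tag{5.2}
$$
$$
\big|(h-4\ell)\,\mathbb E_{\theta,r}[(g-\theta)(g-\theta)^\top]-\Gamma(\theta)^{-1}\big|\le C(1+x)^Ch^{-1/6}.\tag{5.3}
$$

The martingale method of [3, Condition C\*] and [15, Condition (E)] asks each block to have negligible bias and the right variance. We can now say exactly when this is possible uniformly over $\mathcal E$. Put
$$
\ell_n=\max\big(h_n^{2/3},\,c_0^{-1}\log n\big).
$$

**Corollary 5.4** (sharp block size). *Let $h_n\to\infty$. There exist uniformly bounded statistics $g_n$ of the events in $(0,h_n]$ such that, uniformly in $\theta\in K$ and $r\in\mathcal E$,*
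$$
\mathbb E_{\theta,r}\,g_n-\theta=O(n^{-1/2})\quad\text{and}\quad h_n\operatorname{Var}_{\theta,r}(g_n)\to\Gamma(\theta)^{-1},
$$
*if and only if $h_n/\log n\to\infty$.*

Indeed, if $h_n/\log n\to\infty$, then $g_{h_n,\ell_n}$ works, with bias $O(1/n)$. If $h_n\le A\log n$ along a subsequence, then Theorem 5.2 with $\tau=1/(3A)$ contradicts the variance condition.

### 5.3 A valid global central limit theorem

We need the following condition, which allows arbitrary jumps between blocks.

**[O]** The largest oscillation $\varepsilon_n$ of $\theta^*$ within a block is $o(n^{-1/2})$.

**Theorem 5.5** (GCLT). *Assume [O] and $5c_0^{-1}\log n\le h_n=o(\sqrt n)$. Let $\widetilde\Theta_n$ be the local average of $g_{h_n,\ell_n}$, and let $V_n=n^{-1}\int_0^n\Gamma(\theta_t^*)^{-1}dt$. Then*
$$
\sqrt{n(1-4\ell_n/h_n)}\;V_n^{-1/2}\big(\widetilde\Theta_n-\Theta\big)\to^d\mathcal N(0,I_3).
$$
*The factor $1-4\ell_n/h_n$ tends to one when $h_n/\log n\to\infty$.*

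Suppose that $\theta_t^*=\vartheta(t/n)$, where $\vartheta$ is a random $\gamma$-Hölder path independent of the driving Poisson measure. Then [O] holds when $(h_n/n)^\gamma=o(n^{-1/2})$. For any $\gamma>1/2$ we may take $h_n\sim(\log n)^2$. Conditioning on $\vartheta$ and using dominated convergence gives the stable limit announced in [3].

### 5.4 What happens with shorter blocks?

**Theorem 5.6** (loss of the parametric rate).

**(i)** *For every $M$ there is a constant $C_M$ with the following property. Let $h_n\le(\log n)/(4C_M)$, and let $\widehat\Theta_n$ be local averages with $|g_{i,n}|\le M$. Then for some constant path $\theta\in K$, the sequence $e^{C_Mh_n}(\widehat\Theta_n-\theta)$ does not tend to zero in probability.*

**(ii)** *There is $c>0$, depending only on $K$, such that if $h_n\le c\log n$, then*
$$
\liminf_{n\to\infty}\ \inf_{\widehat\Theta}\ \sup_{\theta^*}\ \mathbb P\big(|\widehat\Theta-\Theta|\ge n^{-1/2+c}\big)\ge\tfrac12 .
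$$
*The infimum is over all estimators based on $(0,n]$. The supremum is over the $K$-valued paths that are constant on each block.*

By (i), no bounded bias correction gives a polynomial rate at all constant parameters when $h_n=o(\log n)$. The paths in (ii) satisfy [O]. So, up to constants, $n/\log n$ is the largest number of known, equally spaced jumps that is compatible with the rate $\sqrt n$.

## 6 Conclusion

Pre-excitation contributes to the first-order bias of the local MLE. A bounded block statistic can reduce this contribution to $O(n^{-1/2})$, for every inherited decay rate, by giving up a stretch of order $\log n$. It cannot do so at negligible cost in variance unless the blocks are much longer than that.

The constants in our upper and lower bounds do not match, and we do not know whether $\kappa$ is attained. Corollary 5.4 is a statement about individual blocks. It does not exclude efficiency at $h_n=C\log n$ for estimators that share information, or cancel biases, across blocks.

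## 7 Appendix

### 7.1 Preliminary estimates

The constants $c,C$ may change from line to line. We write $U=O_*(\delta)$ if $\|U\|_p\le C_p(1+x)^{C_p}\delta$ for every finite $p$, uniformly in $\theta\in K$ and $r\in\mathcal R(x)$. The natural filtration of $N$ is $(\mathcal F_t)$. We use three standard facts.

* **Cluster representation** [8]. Immigrants arrive at rate $\nu_t+r(t)$. An event at $s$ has a Poisson$(a_s/b_s)$ number of children, with independent exponential delays of rate $b_s$.
* **Poincaré inequality** [10]. The variance of a square-integrable functional of a Poisson process is at most the mean squared effect of adding one point, integrated against the intensity.
* **Two-constants theorem** [16]. Suppose that a holomorphic function is bounded by $C$ on a domain and by $\epsilon$ on a part of its boundary. Then it is bounded by $C^{1-\omega}\epsilon^{\omega}$ at any point where that part has harmonic measure $\omega$.

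For a configuration $\mathbf c$ of ages of past events, put $|\mathbf c|=\int e^{-\beta u}\mathbf c(du)$. Call a functional $f$ *regular* if $|f(\emptyset)|\le C$ and
$$
|f(\mathbf c+\mathbf c')-f(\mathbf c)|\le C|\mathbf c'|(1+|\mathbf c|+|\mathbf c'|)^C .
$$
Regular functionals form an algebra. It contains $\lambda(z)$ and its derivatives for $z$ in a complex neighbourhood of $K$. It also contains $1/\lambda(z)$ and $\log\lambda(z)$ for $z\in K$. The constants are uniform in $z$. Write $f_t$ for the value of $f$ at time $t$, and
$$
X_t=\int_{(0,t)}e^{-\beta(t-s)}dN_s,\qquad Z_t=xe^{-\beta t}+X_t .
$$

**Lemma 7.1.** *Let $f$ be regular, $L\ge1$ and $r\in\mathcal R(x)$.*

**(i)** *For any $K$-valued path, $\|X_t\|_p\le C_p(1+xe^{-c_pt})$.*

**(ii)** *Under $\mathbb P_{\theta,r}$, one can couple $N$ with the stationary process $\widetilde N$ so that $\|f_t-\widetilde f_t\|_p\le C_p(1+x)^{C_p}e^{-c_pt}$. Moreover, $f\,dN-\widetilde f\,d\widetilde N$ has total variation $O_*(1)$ on $(0,\infty)$.*

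**(iii)** *Under $\mathbb P_{\theta,r}$,*
$$
\sup_{t\le L}\Big|\int_0^t(f_s-\pi_\theta f)\,ds\Big|+\sup_{t\le L}\Big|\int_0^tf_s\,(dN_s-\lambda_s(\theta)ds)\Big|=O_*(\sqrt L).
$$

**(iv)** *Two $K$-valued paths at uniform distance $\epsilon$, with the same $r$, give laws on $(0,L]$ at Hellinger distance at most $C(1+x)\sqrt L\,\epsilon$.*

**(v)** *The map $\theta\mapsto\pi_\theta f$ is Lipschitz on $K$.*

*Statements (i) and (iii) also hold from any time $s$ onwards, conditionally on $\mathcal F_s$, with $x$ replaced by $CZ_s$.*

*Proof.* The offspring means are at most $\overline a/\underline b<1$, and the delay rates are at least $\underline b$. So the size and the duration of a cluster have uniformly bounded exponential moments. The contribution to $X_t$ of a cluster founded at $s$ therefore has $p$th moment at most $C_pe^{-c(t-s)}$.

The cumulants of a Poisson sum are the integrals of these moments. Hence the baseline clusters founded before $s$ contribute at most $C_pe^{-c_p(t-s)}$ in $L^p$. Those founded by $r$ contribute at most $C_p(1+x)e^{-c_pt}$. This proves (i).

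For (ii), let $N$ and $\widetilde N$ share the baseline clusters founded after $0$. Regularity gives the first claim. The unshared events have intensities that decay exponentially in every $L^p$, so the Burkholder–Davis–Gundy (BDG) inequality gives the second.

For (iii), reveal the clusters of $\widetilde N$ one unit of founding time after another. Resampling those founded in $(k-1,k]$ changes $\widetilde f_t$ by at most $C_pe^{-c_p(t-k)}\mathbf 1_{\{t>k-1\}}$ in $L^p$. Burkholder's inequality gives
$$
\Big\|\int_s^t(\widetilde f_v-\pi_\theta f)\,dv\Big\|_p\le C_p\sqrt{t-s}.
$$
Kolmogorov's chaining bound and (ii) now control the first supremum. The second integral is a martingale plus $\int fr$, and is controlled by BDG and (i).

In (iv), the two intensities are at least $\underline\nu$ and differ by at most $C\epsilon(1+X_t)$. The squared Hellinger distance is at most the Kullback–Leibler divergence, which is at most $C\epsilon^2\,\mathbb E\int_0^L(1+X_t)^2dt$.

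For (v), take close points $\theta,\theta'$, $r=0$ and $L=c|\theta-\theta'|^{-2}$. By (iv), the two laws are within $1/2$ in total variation. By (iii), under each law $L^{-1}\int_0^Lf$ is within $CL^{-1/2}$ of its stationary mean with probability greater than $3/4$. The two events must intersect, so $|\pi_\theta f-\pi_{\theta'}f|\le2CL^{-1/2}$.

Finally, given $\mathcal F_s$, the future has a pre-excitation in $\mathcal R(CZ_s)$, and past events contribute $X_se^{-\beta(t-s)}$ to $X_t$. The same arguments apply. ∎

**Lemma 7.2.** *The matrix $\Gamma$ is Lipschitz and positive definite on $K$, and $\widehat\theta_L-\theta=O_*(L^{-1/2})$.*

*Proof.* The Lipschitz property follows from Lemma 7.1(v). Between two events of the stationary process, $v\cdot\partial\lambda_t(\theta)$ has the form
$$
v_1+v_2Ue^{-bt}-v_3a(U'+tU)e^{-bt},\qquad U>0 .
$$
This vanishes identically only if $v=0$, so $\Gamma$ is positive definite. In the same way, $\lambda(z)=\lambda(\theta)$ almost surely forces $z=\theta$.

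Thus $\mathbb Y(z)=\pi_\theta[\lambda(\theta)\log\lambda(z)-\lambda(z)]$ has its unique maximum at $\theta$, with zero gradient and Hessian $-\Gamma$. By continuity and compactness, $\mathbb Y(\theta)-\mathbb Y(z)\ge c|z-\theta|^2$ on $K^2$. Since $\mathcal L_L(\widehat\theta_L)\ge\mathcal L_L(\theta)$ and $K$ is convex,
$$
c|\widehat\theta_L-\theta|\le\sup_K|\partial(\mathcal L_L/L-\mathbb Y)| .
$$
The right side is $O_*(L^{-1/2})$ by Lemma 7.1(iii) and Sobolev's inequality. ∎

**Lemma 7.3.** *Let $0<\rho_0<\rho_1$ and $A<\infty$. There is $\delta>0$ such that the following holds for all large $D$. Put $s_j=s_0+jD$, and let $Y_j\in[0,A]$ be $\mathcal F_{s_j}$-measurable, with*
$$
\mathbb E[Y_j\mid\mathcal F_{s_{j-1}}]\le\rho_0+\delta(1+Z_{s_{j-1}}).
$$
*Then $\mathbb E[Y_1\cdots Y_m\mid\mathcal F_{s_0}]\le\rho_1^m(1+Z_{s_0})$.*

*Proof.* Write $Z=Z_{s_{j-1}}$. By Lemma 7.1(i),
$$
\mathbb E[Y_j(1+\epsilon Z_{s_j})\mid\mathcal F_{s_{j-1}}]\le\rho_0+\delta(1+Z)+\epsilon AC(1+e^{-cD}Z).
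$$
Choose $\epsilon\le1$ small, then $\delta$ small and $D$ large. The right side is then at most $\rho_1(1+\epsilon Z)$, and we iterate. ∎

### 7.2 Proof of Theorem 5.1

**Step 1. Expansion on one block.** Take $r(t)=xe^{-bt}$. Put
$$
S=\partial\mathcal L_h(\theta),\qquad W=\partial^2\mathcal L_h(\theta)+h\Gamma,\qquad d=\widehat\theta_h-\theta .
$$
By Lemma 7.1, the quantities $S$, $W$ and $\partial^3\mathcal L_h(\theta)-hH$ are $O_*(\sqrt h)$, and $\sup_K|\partial^4\mathcal L_h|=O_*(h)$. By Lemma 7.2, $d=O_*(h^{-1/2})$. In particular, the probability that $\widehat\theta_h$ lies on the boundary decays faster than any power of $h$. Expanding the likelihood equation gives
$$
0=S+(W-h\Gamma)d+\tfrac h2H[d,d]+O_*(h^{-1/2}).
$$
Hence $d=\Gamma^{-1}S/h+O_*(h^{-1})$. Substituting this back, we get
$$
h\Gamma d=S+\frac1hW\Gamma^{-1}S+\frac1{2h}H[\Gamma^{-1}S,\Gamma^{-1}S]+O_*(h^{-1/2}).\tag{7.1}
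$$

**Step 2. The quadratic terms do not depend on the past.** By Lemma 7.1(ii), $S$ and $W$ are within $O_*(1)$ of their stationary versions. Those versions are sums of centred stationary contributions of unit intervals. The covariances of these contributions decay exponentially, uniformly in $\theta$. To see this, remove from the later contribution all clusters founded before the end of the earlier interval. Consequently
$$
h^{-1}\mathbb E[SS^\top]-\Gamma\quad\text{and}\quad h^{-1}\mathbb E[S_lW_{jm}]-J_{l,jm}
$$
are $O((1+x)^Ch^{-1/2})$, uniformly on $K$. At $x=0$, this also exhibits $J$ as a uniform limit of continuous functions. So $\mathfrak b$ is continuous on $K$.

**Step 3. The linear term does.** The compensator of $N$ is $(\lambda_t(\theta)+r(t))dt$, so
$$
\mathbb ES=\int_0^hxe^{-bt}\,\mathbb E\frac{\partial\lambda_t(\theta)}{\lambda_t(\theta)}\,dt=\mathbf e(\theta,x)+O\big((1+x)^Ce^{-ch}\big).
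$$
Take expectations in (7.1), and use (4.1) and the continuity of $\mathfrak b$. We obtain
$$
h\,\mathbb E_{\theta,r}\big[\widehat\theta_h-\mathfrak b(\widehat\theta_h)/h-\theta\big]=\Gamma^{-1}\mathbf e(\theta,x)+(1+x)^Co(1).\tag{7.2}
$$

**Step 4. Averaging.** Block $i$ has pre-excitation $R_ie^{-bt}$, where the $R_i$ have bounded moments of all orders. Centre each local estimator at its conditional mean. The resulting martingale differences have variance $O(1/h)$, so their average is $O_{\mathbb P}(n^{-1/2})$. Since $h=o(\sqrt n)$, (7.2) gives
$$
h\big(\widehat\Theta_n^{(BC)}-\theta\big)=\frac1B\sum_{i=1}^B\Gamma^{-1}\mathbf e(\theta,R_i)+o_{\mathbb P}(1).
$$

For $i\ge2$, $R_i$ is within $C_pe^{-c_ph}$ in $L^p$ of the contribution of the clusters founded in block $i-1$. These contributions are i.i.d., and their common law tends to that of $R$. The function $\mathbf e(\theta,\cdot)$ has polynomial growth. It is continuous, because increasing $x$ by $\epsilon$ changes the process with probability at most $\epsilon/b$. The law of large numbers therefore gives the limit $\mathfrak p(\theta)$.

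Finally, $(\nu,a,0)\cdot\partial\lambda_t(\theta)=\lambda_t(\theta)$, so $(\nu,a,0)\cdot\mathbf e(\theta,x)=x/b$. As $\mathbb ER=a\nu/(b-a)$, this proves (5.1). ∎

### 7.3 Proof of Theorem 5.2

Pass to a subsequence along which $h\operatorname{Var}_{\theta,0}(g_h)\to\sigma^2<\infty$. If there is none, there is nothing to prove. Expectations without subscripts are under $\mathbb P_{\theta,0}$.

**Step 1. The weight of a statistic.** Let $w_h(t)$ be the change in $\mathbb Eg_h$ caused by one additional immigrant at time $t$. For bounded deterministic $v$, put
$$
S_v=\int_0^h\frac{v(t)}{\lambda_t(\theta)}\,(dN_t-\lambda_t(\theta)dt).
$$
Then
$$
\mathbb E[g_hS_v]=\int_0^hw_hv.\tag{7.3}
$$
Indeed, both sides are the derivative at $\epsilon=0$ of the mean of $g_h$ under the baseline $\nu+\epsilon v$. The left side comes from the likelihood of $N$, and the right side from the Poisson law of the immigrants.

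We have $\mathbb ES_v=0$ and $\mathbb ES_v^2\le\underline\nu^{-1}\int v^2$. Taking $v=w_h$ in (7.3) gives $\int_0^h w_h^2\le C/h$. Thus $s\mapsto hw_h(hs)$ is bounded in $L^2(0,1)$, and we may assume that it converges weakly to some $\overline w$. Also, the transform
$$
\widehat w_h(\zeta)=\int_0^hw_h(t)e^{-\zeta t}dt
$$
is bounded on $\{\operatorname{Re}\zeta\ge0\}$ by a constant $C$ that does not depend on $h$.

**Step 2. The transform is small on $[\underline b,\overline b]$.** Let $\phi(x)=\mathbb E_{\theta,\,xe^{-b'\cdot}}\,g_h-\nu$, so that $\phi'(0)=\widehat w_h(b')$. The variable $x$ enters only through a Poisson$(x/b')$ number of additional immigrants. Hence $|\phi^{(k)}|\le C_k$ for every $k$, uniformly in $h$ and $b'$.

On $[0,\delta]$ with $\delta=e^{-\tau h/k}$, the Taylor polynomial of $\phi$ of degree $k-1$ is therefore bounded by $C_ke^{-\tau h}$. Norms on polynomials of a given degree are equivalent, so for $k\ge2$,
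$$
\sup_{\underline b\le b'\le\overline b}|\widehat w_h(b')|\le C_ke^{-\tau h(1-1/k)}.\tag{7.4}
$$

**Step 3. The weight vanishes on an initial interval.** Let $\omega$ be the harmonic measure of the slit in $\{\operatorname{Re}\zeta>0\}\setminus[\underline b,\overline b]$. The Schwarz–Christoffel map
$$
\zeta\mapsto\frac1{\mathcal I}\int_0^{\zeta/\underline b}\frac{dy}{\sqrt{(1-y^2)(1-(\underline b/\overline b)^2y^2)}}
$$
sends the first quadrant onto a rectangle of width one. The imaginary axis goes to the left side, the slit to the right side, and the rest of the real axis to the horizontal sides. By reflection, $\omega$ is the real part of this map. Hence $h\,\omega(p/h)\to\kappa\operatorname{Re}p$ whenever $\operatorname{Re}p>0$.

Apply the two-constants theorem and (7.4) at $\zeta=p/h$. Letting $h\to\infty$ and then $k\to\infty$ gives
$$
\Big|\int_0^1\overline w(s)e^{-ps}ds\Big|\le Ce^{-\kappa\tau\operatorname{Re}p},\qquad\operatorname{Re}p>0 .
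$$
By the Paley–Wiener theorem, $\overline w=0$ almost everywhere on $(0,\kappa\tau\wedge1)$.

**Step 4. The information inequality.** Let $S=\partial\mathcal L_h(\theta)$. At $r=0$, the bias is at most $e^{-\tau h}$ on $K$. Its second derivative in $\theta$ is $\mathbb E[g_h(\partial^2\mathcal L_h+SS^\top)]=O(h)$, uniformly on $K$. So its gradient at $\theta$ tends to zero, which means
$$
\mathbb E[g_hS]\to(1,0,0)^\top .
$$
By (7.3) with $v=1$, this gives $\int_0^1\overline w=1$. In particular $\kappa\tau<1$.

Now take $v(t)=V(t/h)$, where $V=(1-\kappa\tau)^{-1}\mathbf 1_{(\kappa\tau,1]}-1$. With $q=\kappa\tau/(1-\kappa\tau)$, we have $\int_0^1 V=0$ and $\int_0^1 V^2=\int_0^1\overline wV=q$. By (7.3) and Lemma 7.1(ii),
$$
\mathbb E[g_hS_v]\to q,\qquad \frac{\mathbb ES_v^2}h\to\Gamma_{11}q,\qquad\frac{\mathbb E[S_vS]}h\to0,\qquad\frac{\mathbb E[SS^\top]}h\to\Gamma .
$$
Projecting $g_h$ onto the span of $S$ and $S_v$ gives $\sigma^2\ge\Gamma^{11}+q/\Gamma_{11}$. ∎

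### 7.4 Proof of Theorem 5.3

We construct random analytic functions of the parameter whose values at the true parameter form a martingale. The data are used to make these functions almost constant, and the estimator is the resulting constant.

Replacing $r$ by $r\mathbf 1_{(0,\ell]}$ changes the law by at most $Cxe^{-\beta\ell}$ in total variation. As $g$ will be bounded and $\ell\ge h^{2/3}$, we may assume that $r=0$ after time $\ell$.

**Step 1. A pilot.** For each fixed $\eta>0$, there is a $K$-valued statistic $y$ of the events in $(0,\ell]$ such that
$$
y-\theta=O_*(\ell^{-1/2}),\qquad\mathbb P(|y-\theta|>2\eta)\le C(1+x)e^{-c\ell}.\tag{7.5}
$$
To obtain it, cut $(0,\ell]$ into $m'=\lfloor\ell/D'\rfloor$ windows of length $D'$. Compute the MLE of each window from its own events, and call the window bad if the error exceeds $\eta$. By Lemma 7.2, a window starting at $s$ is bad with conditional probability at most
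$$
\min\{1,\,C\eta^{-1}(1+Z_s)^C/\sqrt{D'}\}.
$$
For a large constant $D'$, Lemma 7.3 applies to $Y_j=16^{\mathbf 1\{j\text{ bad}\}}$, with $\rho_0=1$ and $\rho_1=2$. So the probability that at least half of the windows are bad is at most $(1+x)2^{-m'}$.

Outside that event, the coordinatewise median of the window estimates is within $\eta$ of $\theta$. Let $y$ be the coordinatewise projection of $\widehat\theta_\ell$ onto the cube of radius $\eta$ about this median. When the cube contains $\theta$, we have $|y-\theta|\le\min(2\eta,|\widehat\theta_\ell-\theta|)$. This proves (7.5).

**Step 2. Coordinates.** Treating $y$ as fixed, put
$$
A_t=\Gamma(y)^{-1}\frac{\partial\lambda_t(y)}{\lambda_t(y)},\qquad u(z)=\pi_y\big[A\,(\lambda(z)-\lambda(y))\big].
$$
The map $u$ is holomorphic and bounded on a complex ball of fixed radius about $y$. It is real at real points, vanishes at $y$, and has Jacobian $I_3$ there. So there is $\varrho\le1/4$, independent of $y$, such that $u$ has an inverse
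$$
z(u)=y+u+O(|u|^2)
$$
on the closed polydisc of radius $2\varrho$. Let $\mathcal G=\{|y-\theta|\le2\eta\}$. If $\eta$ is small, then on $\mathcal G$ we have $\theta=z(u_*)$ for some $u_*$ with $|u_*|\le\varrho$.

For a power series $F=\sum_\alpha F_\alpha u^\alpha$, let
$$
\|F\|=\sum_\alpha|F_\alpha|\varrho^{\alpha_1+\alpha_2+\alpha_3},\qquad[F]=\|F-F(0)\| .
$$
This norm is submultiplicative. For vectors we take the maximum over the components. Assigning each non-constant monomial to its first variable, we can write
$$
F=F(0)+\sum_{i=1}^3u_i\nabla_iF,\qquad\varrho\sum_{i=1}^3\|\nabla_iF\|=[F].\tag{7.6}
$$

**Step 3. Increments.** For an interval $I=(s,s+L]$ with $s\ge\ell$ and $L\ge1$, put
$$
G_t(u)=\frac1L\int_{(s,t]}A_v\big(dN_v-\lambda_v(z(u))\,dv\big).
$$
Let $G^I$ be the terminal value of the same process, after replacing $A$ by $A\mathbf 1_{\{|A|\le L\}}$ and stopping when the norm first reaches $1$. Then $\|G^I\|\le2$. On $\mathcal G$ we have $\mathbb E[G^I(u_*)\mid\mathcal F_s]=0$, since a bounded local martingale is a martingale.

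Define $\xi^I=\|u+G^I\|/\varrho$, which is at most $\Xi=3/\varrho$. We claim that
$$
\mathbb E[(\xi^I)^p\mid\mathcal F_s]^{1/p}\le C|y-\theta|+C_p(1+Z_s)^{C_p}L^{-1/2}.\tag{7.7}
$$
With $f^u=A(\lambda(\theta)-\lambda(z(u)))$, we have
$$
G_t(u)+\frac{t-s}Lu=\frac1L\int_s^tA\,(dN-\lambda(\theta)dv)+\frac1L\int_s^t(f^u-\pi_\theta f^u)\,dv+\frac{t-s}L(\pi_\theta f^u+u).
$$
Lemma 7.1(iii) bounds the first two terms. By Lemma 7.1(v) and the definition of $u$, the last term is $O(|y-\theta|)$. By Cauchy's formula, $\|F\|$ is at most $8$ times the mean of $|F|$ on the torus of radius $2\varrho$. Also $|A|\le C(1+X)$, and $\sup_IX$ is at most a constant times the maximum of $X$ on a unit grid. It follows that
$$
\zeta=\sup_{t\in I}\Big\|G_t+\frac{t-s}Lu\Big\|+\frac1L\sup_I|A|
$$
satisfies the bound in (7.7). If $\zeta<1/2$, neither truncation nor stopping occurs. Hence $\xi^I\le2\Xi\zeta$ in all cases, and (7.7) follows.

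**Step 4. The recursion.** After time $\ell$, take consecutive intervals as follows:

* $I_1$ has length $h-4\ell$;
* $I_2$ and $I_3$ have length $\ell$;
* $I_4,\dots,I_m$ have a constant length $D$, where $m=3+\lfloor\ell/D\rfloor$.

Write $G^j$ and $\xi_j$ for $G^{I_j}$ and $\xi^{I_j}$. Fix a coordinate $k$, and set $F_0(u)=z_k(u)$ and $F_1=F_0+G_k^1$. For $j\ge2$, set
$$
F_j=F_{j-1}+\gamma_j\sum_{i=1}^3G_i^j\,\nabla_iF_{j-1},
$$
where $\gamma_j\in[0,1]$ is known at the start of $I_j$. The estimator is $g_k=F_m(0)$.

By (7.6),
$$
F_j=(1-\gamma_j)F_{j-1}+\gamma_jF_{j-1}(0)+\gamma_j\sum_i(u_i+G_i^j)\nabla_iF_{j-1}.
$$
So, for every constant $t$,
$$
[F_j]\le(1-\gamma_j+\gamma_j\xi_j)[F_{j-1}],\qquad
\|F_j-t\|\le\|F_{j-1}-t\|-\gamma_j(1-\xi_j)[F_{j-1}].\tag{7.8}
$$

Take $\gamma_2=\gamma_3=1$, so that $\|F_3\|\le C$. If some $F_j$ is constant, the recursion leaves it unchanged, and we take all later gains equal to one. The remaining gains are chosen to keep the functions bounded. Put $d_3=[F_3]$ and, for $j\ge4$,
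$$
\gamma_j=\min\Big\{1,\frac{d_{j-1}}{2\Xi[F_{j-1}]}\Big\},\qquad d_j=d_{j-1}+\gamma_j(1-\xi_j)[F_{j-1}].
$$
Then $d_j\ge d_{j-1}/2$. By (7.8) and induction,
$$
\|F_j-F_3(0)\|+d_j\le2[F_3],\qquad j\ge3.\tag{7.9}
$$
In particular, $|g|$ is bounded by a constant $M$.

**Step 5. The bias.** If $[F_3]=0$, then $[F_m]=0$. Otherwise put $\sigma_j=\gamma_j[F_{j-1}]/d_{j-1}\le1/(2\Xi)$. By (7.8), for $j\ge4$,
$$
\frac{[F_j]}{d_j}\le Y_j\frac{[F_{j-1}]}{d_{j-1}},\qquad Y_j=\frac{1-\gamma_j+\gamma_j\xi_j}{1+\sigma_j(1-\xi_j)}\le2\Xi .
$$
Either $\gamma_j=1$ or $\sigma_j=1/(2\Xi)$. The denominator of $Y_j$ is at least $1/2$, so in both cases
$$
Y_j\le\rho_0+C\xi_j,\qquad\rho_0=\frac{2\Xi}{2\Xi+1}<1 .
$$
Fix $\rho_1\in(\rho_0,1)$. By (7.7), Lemma 7.3 applies on $\mathcal G$ once $\eta$ is small and $D$ is large. These choices depend only on $K$, and we use this $\eta$ in Step 1. Since $d_m\le C$ by (7.9),
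$$
\mathbb E\big([F_m]\mathbf 1_{\mathcal G}\big)\le C(1+x)\rho_1^{\,m-3}.
$$

On $\mathcal G$, the sequence $F_j(u_*)$ is a bounded martingale starting from $\theta_k$, and $|g_k-F_m(u_*)|\le[F_m]$. Together with (7.5), this proves (5.2).

**Step 6. The variance.** By (7.5) and (7.7), $\xi_1,\xi_2,\xi_3$ are $O_*(\ell^{-1/2})$. Thus $[F_2]=O_*(\ell^{-1/2})$ and $[F_3]=O_*(\ell^{-1})$. Therefore
$$
|g_k-F_2(0)|\le2[F_3]+\xi_3[F_2]=O_*(\ell^{-1}).
$$
Next, $F_1=(z_k(u)-u_k)+(u_k+G_k^1)$, and the first bracket has no linear term. So $|\nabla_iF_1(0)|\le\xi_1$, and $|F_2(0)-F_1(0)|\le C\xi_1\xi_2$. We have shown that
$$
g=y+G^1(0)+O_*(\ell^{-1}).
$$

Let $L=h-4\ell$. By Step 3, truncation or stopping occurs on $I_1$ with probability at most $C_p(1+x)^{C_p}\ell^{-p}$, for every $p$. Since $\pi_y[A\,\partial\lambda(y)^\top]=I_3$, Taylor's formula and Lemma 7.1 give
$$
\frac1L\int_{I_1}A\,(\lambda(\theta)-\lambda(y))\,dt=\theta-y+O_*(\ell^{-1}).
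$$
Hence
$$
g-\theta=\frac1L\int_{I_1}A\,(dN-\lambda(\theta)dt)+O_*(\ell^{-1}).
$$
The second moment of the leading term, multiplied by $L$, is
$$
\frac1L\,\mathbb E\int_{I_1}AA^\top\lambda(\theta)\,dt=\Gamma(\theta)^{-1}+O\big((1+x)^C\ell^{-1/2}\big).
$$
As $\sqrt L/\ell\le h^{-1/6}$, we obtain (5.3). ∎

### 7.5 Proof of Theorem 5.5

Let $\theta_i\in K$ be the mean of the path on block $i$, so that $\Theta=B^{-1}\sum_i\theta_i$. Given the past, this block has a pre-excitation $r\in\mathcal R(x_i)$, where $x_i=\overline aX_{(i-1)h}$ has bounded moments. Call its conditional law $P$, and let $Q=\mathbb P_{\theta_i,r}$. By Lemma 7.1(iv),
$$
\delta=\|\sqrt{dP}-\sqrt{dQ}\|_2\le C(1+x_i)\sqrt h\,\varepsilon_n=(1+x_i)\,o(h^{-1/2}).
$$
For $\phi=v\cdot(g-\theta_i)$ with $|v|\le1$, boundedness and the Cauchy–Schwarz inequality give
$$
\big|\|\phi\|_{L^2(P)}-\|\phi\|_{L^2(Q)}\big|\le C\delta,\qquad
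|P\phi-Q\phi|\le\delta\big(\|\phi\|_{L^2(P)}+\|\phi\|_{L^2(Q)}\big).
$$
By Theorem 5.3 and [O], the conditional bias of block $i$ is therefore $(1+x_i)^Co(n^{-1/2})$. Its conditional variance is
$$
(h-4\ell_n)^{-1}\big\{\Gamma(\theta_i)^{-1}+(1+x_i)^Co(1)\big\}.
$$

After normalization, the biases sum to $o_{\mathbb P}(1)$ and the conditional variances sum to $I_3+o_{\mathbb P}(1)$. The martingale differences are bounded by $Ch/\sqrt n\to0$. The martingale central limit theorem [7, Corollary 3.1] completes the proof. ∎

### 7.6 Proof of Theorem 5.6(i)

Fix $b$, and let $a\in\{\underline a,\overline a\}$. For $\nu\ge0$, let $\phi_{n,a}(\nu)$ be the mean of the second coordinate of $\widehat\Theta_n$ under the constant path $(\nu,a,b)$.

The number of clusters that meet a given block is Poisson with mean $\nu\mu$, where $\mu\le h/(1-a/b)$. Given this number, their law does not depend on $\nu$. Hence $|\phi_{n,a}^{(k)}|\le M(Ch)^k$ on $[0,\infty)$. At $\nu=0$ there are no events, so $\phi_{n,a}(0)$ does not depend on $a$.

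Adding a cluster of size $s$ changes $\widehat\Theta_n$ by at most $2Ms/B$. By the Poincaré inequality, its variance is at most $CM^2h^2/n$.

Suppose that the conclusion fails. Since $e^{C_Mh}\le n^{1/4}$, the variance bound implies that
$$
e^{C_Mh_n}(\phi_{n,a}(\nu)-a)\to0
$$
for both values of $a$ and every $\nu\in[\underline\nu,\overline\nu]$. By Egorov's theorem, the convergence is uniform on a compact set $E$ of measure at least $\delta=(\overline\nu-\underline\nu)/2$.

For any $k$, the set $E$ contains $k+1$ points with consecutive gaps at least $\delta/k$. The absolute values at $0$ of their Lagrange polynomials sum to at most
$$
\Big(\frac{k\overline\nu}\delta\Big)^k\sum_{j=0}^k\frac1{j!(k-j)!}\le\Big(\frac{2e\overline\nu}\delta\Big)^k .
$$
The interpolation formula with remainder gives
$$
|\phi_{n,a}(0)-a|\le\Big(\frac{2e\overline\nu}\delta\Big)^k\sup_E|\phi_{n,a}-a|+\frac{M(C\overline\nu h)^{k+1}}{(k+1)!}.
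$$
Take $k=\lceil C'h\rceil$, with $C'$ so large that the last term is at most $(\overline a-\underline a)/3$ for all $h\ge1$. Then choose $C_M$ so that $(2e\overline\nu/\delta)^k\le e^{C_Mh}$. Both choices depend only on $K$ and $M$. The common value $\phi_{n,a}(0)$ is now within $(\overline a-\underline a)/3+o(1)$ of both $\underline a$ and $\overline a$, which is impossible. ∎

### 7.7 Proof of Theorem 5.6(ii)

The decay rate is not identified when the branching ratio is zero. We transfer this fact into $K$ by analytic continuation.

**Step 1. The experiment.** Choose $\nu$, two rates $b_0<b_1$ and a non-degenerate interval $\mathcal J=[\rho_-,\rho_*]\subset(0,1)$ such that $(\nu,\rho b,b)\in K$ for $\rho\in\mathcal J$ and $b\in\{b_0,b_1\}$. Group the blocks into *stretches* of $m$ blocks, where $m$ is a large constant. Leftover blocks receive a fixed parameter.

Put $\psi=k/m$ on the $k$th block of a stretch, and $\psi=1$ after the stretch. A pair $(\rho,b)$ defines the following path on the stretch. The baseline is $\nu$, and the branching ratio is
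$$
\rho_t=\rho_*+\psi(t)(\rho-\rho_*).
$$
The decay rate is $b$ on the last block and $b_0$ on the others.

We give the statistician more information. For each stretch in turn, we reveal its immigrants and, for each of its events, the times of all children. The *roots* of a stretch are its immigrants and those of its events whose parents precede it. Given the earlier data and the immigrants, the roots are known. The remaining data of the stretch then have a law $Q_{\rho,b}$ that involves no other parameter. Its density with respect to $Q_{\rho_*,b}$ is
$$
\Lambda_\rho=\prod_{t}(\rho_t/\rho_*)^{c_t}e^{\rho_*-\rho_t},
$$
where $t$ runs over the events of the stretch and $c_t$ is the number of children of $t$. This is an entire function of $\rho$. At $\rho=0$, the events of the last block are childless, so $Q_{0,b}=Q_0$ does not depend on $b$.

**Step 2. A second moment bound.** Fix $s>1$ with $\Delta=\log s-\rho_*(s-1)>0$. On $[0,1]$, let $\Phi(y)=s\min(e,1/y)$. We have $y^2\Phi(y)\le sy$ and $\min(1,-\log y)\ge1-y$, so
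$$
\rho_*\big(1-2y+y^2\Phi(y)\big)\le\log\Phi(y)-\Delta.\tag{7.10}
$$
Let $\Omega$ be the open complex $\eta$-neighbourhood of $[0,\rho_*]$. We claim that, for $\eta$ small and $m$ large,
$$
\sup_{\rho\in\overline\Omega}\int|\Lambda_\rho|^2dQ_{\rho_*,b}\le\Pi:=\prod_{\text{roots }t}\Phi(1-\psi(t)).\tag{7.11}
$$

Take $\rho$ within $\eta$ of $y\rho_*$, where $y\in[0,1]$, and put $y_t=1-\psi(t)(1-y)$. Let $G_j(t)$ be the mean of the factor of $|\Lambda_\rho|^2$ due to the first $j$ generations of the family started at $t$. Thus $G_0=1$, and $G_j=1$ after the stretch. Within the stretch, the Poisson generating function gives
$$
\log G_{j+1}(t)=\rho_*-2\operatorname{Re}\rho_t+\frac{|\rho_t|^2}{\rho_*}\,\mathbb EG_j(t+U),
$$
where $U$ is the delay of a child. The function $\Phi$ is Lipschitz, and $|\psi(t+U)-\psi(t)|\le(1+U)/m$ because $h\ge1$. So, if $G_j(t)\le\Phi(y_t)$ for all $t$, then (7.10) gives
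$$
\log G_{j+1}(t)\le\log\Phi(y_t)-\Delta+C(\eta+1/m)\le\log\Phi(y_t).
$$
By induction and Fatou's lemma, the whole family contributes at most $\Phi(y_t)\le\Phi(1-\psi(t))$. The families of different roots are independent, and (7.11) follows.

**Step 3. The roots.** Under any of the paths of Step 1,
$$
\mathbb E\,\Pi\le Ce^{Ch}.\tag{7.12}
$$
The immigrants contribute an independent factor of mean at most $\exp\{\nu mh(es-1)\}$.

For the other roots, let $Y_t$ count the children of events before $t$ that occur after $t$. Given their number and their rates, their residual delays are independent exponentials. So each child pending at the start of the stretch contributes on average at most $s_1=s+C/m$. For large $m$, we still have $e^{\rho_*(s_1-1)}<s_1$.

Each pending child occurs at rate at least $\underline b$. It then multiplies $s_1^{Y}$, on average, by at most $e^{\rho_*(s_1-1)}/s_1<1$. Immigrants arrive at rate $\nu$ and multiply it by at most $s_1$ on average. The drift of $s_1^{Y}$ is therefore at most
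$$
(C-cY)s_1^{Y}\le C'-s_1^{Y}.
$$
Localization and Gronwall's lemma give $\sup_t\mathbb Es_1^{Y_t}\le C$, which proves (7.12).

**Step 4. Two priors.** Consider functions $f$ that are continuous on $\overline\Omega$ and holomorphic in $\Omega$. The two-constants theorem gives $\omega\in(0,1)$ such that $|f(0)|\le\|f\|_{\mathcal J}^\omega\|f\|_{\overline\Omega}^{1-\omega}$, in supremum norms. With $\alpha=\omega/(1-\omega)$, it follows that for every $\epsilon>0$,
$$
\epsilon|f(0)|\le\|f\|_{\mathcal J}+\epsilon^{1+\alpha}\|f\|_{\overline\Omega}.
$$
Apply the Hahn–Banach theorem in $C(\mathcal J)\oplus C(\overline\Omega)$, and take real parts. We obtain a real measure $\sigma$ on $\mathcal J$ and a complex measure $\sigma'$ on $\overline\Omega$, each of total variation at most one, such that
$$
\epsilon f(0)=\int f\,d\sigma+\epsilon^{1+\alpha}\operatorname{Re}\int f\,d\sigma'
$$
whenever $f$ is real on the real axis. Taking $f=1$ gives $\sigma(\mathcal J)\ge\epsilon/2$ for small $\epsilon$. Taking $f(\rho)=\Lambda_\rho$ and using (7.11) gives
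$$
\Big\|\int\Lambda_\rho\,\sigma(d\rho)-\epsilon\Lambda_0\Big\|^2_{L^2(Q_{\rho_*,b})}\le\epsilon^{2+2\alpha}\,\Pi.\tag{7.13}
$$

Let $\mu=\frac12|\sigma|+(1-\frac12|\sigma|(\mathcal J))\delta_{\rho_*}$, and define two probability measures for $(\rho,b)$:
$$
\mu_0=\mu\otimes\tfrac12(\delta_{b_0}+\delta_{b_1}),\qquad
\mu_1=\mu_0+\tfrac14\sigma\otimes(\delta_{b_1}-\delta_{b_0}).
$$
Let $\overline Q_0$ and $\overline Q_1$ be the corresponding mixtures of $Q_{\rho,b}$. Put $\mathsf R_b=\int Q_{\rho,b}\,\sigma(d\rho)-\epsilon Q_0$. Then
$$
\overline Q_1-\overline Q_0=\tfrac14(\mathsf R_{b_1}-\mathsf R_{b_0}),\qquad \overline Q_0\ge\tfrac14Q_{\rho_*,b}\quad(b=b_0,b_1).
$$
So (7.13) gives $\chi^2(\overline Q_1\|\overline Q_0)\le\epsilon^{2+2\alpha}\Pi$.

**Step 5. Conclusion.** Under hypothesis $j\in\{0,1\}$, draw the pairs of the different stretches independently from $\mu_j$. By the chain rule and (7.12), the Kullback–Leibler divergence between the two laws of the data is at most $Cne^{Ch}\epsilon^{2+2\alpha}$. Take $\epsilon=n^{-1/2+2c}$ and $h\le c\log n$. For a small enough $c>0$, this bound tends to zero.

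The two prior means of the third coordinate of $\Theta$ differ by at least a constant times $\epsilon$. Its prior variances are $O(h/n)=o(\epsilon^2)$. Now test the two hypotheses by comparing the third coordinate of $\widehat\Theta$ with the midpoint of the two means. The sum of the error probabilities is at least $1-o(1)$. Outside an event of vanishing probability, an error forces $|\widehat\Theta-\Theta|\ge n^{-1/2+c}$. This proves (ii). ∎
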